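# A direct proof that very sparse expansions minimize every $\ell^\tau$ cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gribonval and Nielsen showed in 2003 that, in a dictionary of coherence $M$, an expansion with fewer than $(1+1/M)/2$ terms is the only minimizer of each $\ell^\tau$ cost, $0\le\tau\le1$. We prove this theorem by summing one scalar inequality and taking one inner product. The proof needs no null space criterion, no auxiliary constant of the dictionary and no transfer theorem between exponents. It treats all $\tau$ together, over the real or complex numbers and in any dimension. The same lines give the version of the theorem based on the *spread*, and a sharp lower bound on the excess cost of any other expansion.

**Keywords:** Sparse decomposition, dictionary, coherence, spread, $\ell^\tau$ minimization.

## 1. INTRODUCTION

A signal has many expansions in a redundant system, and since the work of Mallat and Zhang [1] much effort has gone into selecting an economical one. One may count the nonzero coefficients, add their moduli as in Basis Pursuit [2], or use a cost between these two. For very sparse signals, all these criteria select the same expansion.

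Let $\mathcal H$ be a real or complex Hilbert space, and let $\mathcal D=\{g_k\}$ be a *dictionary*, that is, a family of unit vectors with dense span. Its *coherence*, and the $\ell^\tau$ *cost* of a sequence $\mathbf c=\{c_k\}$, are

$$M:=\sup_{k\ne l}|\langle g_k,g_l\rangle|,\qquad \|\mathbf c\|_\tau^\tau:=\sum_k|c_k|^\tau\quad(0\le\tau\le1).\tag{1}$$

We set $0^0=0$, so that $\|\mathbf c\|_0^0$ counts the nonzero entries. Our subject is the main theorem of Gribonval and Nielsen [3].

**THEOREM 1.1 (GRIBONVAL, NIELSEN).** *Let $\mathcal D$ be a dictionary in a Hilbert space of any dimension. Suppose that $f=\sum_kc_kg_k$, where*

$$m:=\|\mathbf c\|_0^0<\tfrac12\,(1+1/M).\tag{2}$$

*Then every other expansion $f=\sum_kd_kg_k$ satisfies $\|\mathbf d\|_\tau^\tau>\|\mathbf c\|_\tau^\tau$ for all $0\le\tau\le1$.*

The cases $\tau\in\{0,1\}$ were obtained in [4, 5], after results for pairs of bases [6, 7]. We know of two published routes to the full range. The original one [3] quotes a null space criterion from [5] and verifies it by comparing extremal constants of the dictionary. The other starts from the case $\tau=1$ and applies the later theorem that $\ell^1$ recovery of all $m$-term expansions implies their $\ell^\tau$ recovery [8] (see also [9, Chapters 4 and 5] and [10]).

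Both routes study how the $\ell^\tau$ cost of $\mathbf d-\mathbf c$ is distributed over the indices. This cost need not be considered at all. Once $\mathbf d-\mathbf c$ is scaled to have largest entry of modulus one, a termwise estimate bounds its $\ell^1$ norm by $2m$ whenever $\mathbf d$ costs no more than $\mathbf c$. The exponent is thus eliminated before the dictionary is used.

In Section 2 we give the proof and compare it with the earlier ones. Section 3, which is not needed for Theorem 1.1, records what else the argument gives.

## 2. A DIRECT PROOF OF UNIQUENESS, $0\le\tau\le1$

### 2.1. Conventions

We read (2) as saying that $m$ is finite and $(2m-1)M<1$, which includes the case $M=0$. A sequence of finite $\ell^\tau$ cost is absolutely summable, so the mode of convergence of the expansions plays no role.

We use the elementary inequalities

$$t\le t^\tau\quad(0\le t\le1),\qquad\qquad(1+s)^\tau\le1+s^\tau\quad(s\ge0).\tag{3}$$

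The second follows by adding the first at $t=1/(1+s)$ and at $t=s/(1+s)$.

### 2.2. Proof of Theorem 1.1

Suppose that $\mathbf d\ne\mathbf c$ is an expansion of $f$ with $\|\mathbf d\|_\tau^\tau\le\|\mathbf c\|_\tau^\tau$. Both costs are finite, so only finitely many of the numbers $|d_k-c_k|$ exceed any given $\varepsilon>0$. Let $|d_l-c_l|$ be the largest, and rescale $f$, $\mathbf c$ and $\mathbf d$ so that it equals $1$. Then, for every $k$,

$$|d_k-c_k|+|c_k|^\tau-|d_k|^\tau\ \le\ \begin{cases}0&\text{if }c_k=0,\\[2pt] 2&\text{if }c_k\ne0.\end{cases}\tag{4}$$

Indeed, in the first case $|d_k|\le1$, so $|d_k|\le|d_k|^\tau$. In the second, $|d_k-c_k|\le1$ and $|c_k|^\tau\le(1+|d_k|)^\tau\le1+|d_k|^\tau$. Summing (4) gives

$$\sum_k|d_k-c_k|\ \le\ 2m+\|\mathbf d\|_\tau^\tau-\|\mathbf c\|_\tau^\tau\ \le\ 2m.\tag{5}$$

Taking the inner product of $\sum_k(d_k-c_k)g_k=0$ with $g_l$, we reach the contradiction

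$$1=\Big|\sum_{k\ne l}(d_k-c_k)\langle g_k,g_l\rangle\Big|\ \le\ M\sum_{k\ne l}|d_k-c_k|\ \le\ (2m-1)M\ <\ 1.\qquad\square\tag{6}$$

### 2.3. Comparison with earlier proofs

The proof in [3] introduces two families of constants,

$$P_\tau(I):=\sup_{\mathbf h}\frac{\sum_{k\in I}|h_k|^\tau}{\|\mathbf h\|_\tau^\tau},\qquad Z^\tau:=\inf_{\mathbf h}\|\mathbf h\|_\tau^\tau,\tag{7}$$

where $\mathbf h$ ranges over the sequences with $\sum_kh_kg_k=0$ and $\|\mathbf h\|_\infty=1$. It then combines four statements:

1. If $P_\tau(I)<1/2$, every sequence supported in $I$ is a unique minimizer. This is the null space criterion, whose proof is in [5].
2. $P_\tau(I)\le\operatorname{card}(I)/Z^\tau$.
3. $Z^\tau\ge Z^1$.
4. $Z^1\ge1+1/M$.

The scalar inequality (4) replaces the definitions (7) and the first three statements, including the proof of the first. This is possible because the null space criterion is more precise than the theorem requires. It keeps the bound $|d_k-c_k|^\tau$ on the cost saved at each index of the support, and the sum of these bounds must then be compared with the remaining $\ell^\tau$ mass. In (4), each such index is simply charged the constant $2$.

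The route through [8] also needs the null space criterion. It needs, in addition, a proof of the case $\tau=1$ and a comparison, after sorting, of the shares of the $\ell^\tau$ and $\ell^1$ costs carried by the $m$ largest entries. None of these steps occurs above.

The simplification lies in the structure of the proof, and its elementary ingredients are known. Step (6) is the classical diagonal dominance argument, which also proves statement 4 in [3, Lemma 2.4]. The two inequalities (3) underlie statements 3 and 1 respectively. For $\tau=1$, the left side of (4) is familiar from the analysis of the Lasso (see the proof of [11, Lemma 1]), and the resulting bound $\|\mathbf d-\mathbf c\|_1\le2m\|\mathbf d-\mathbf c\|_\infty$ appears in Tang and Nehorai [12, Corollary 3.2]. What we have not seen elsewhere is the mixed form (4), with exponent $1$ on the difference and exponent $\tau$ on the two expansions, which gives that bound for all $\tau$ in one step.

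## 3. FURTHER CONSEQUENCES

### 3.1. The spread and the excess cost

The number $Z^1$ in (7) is called the *spread* of $\mathcal D$. Gribonval and Nielsen also prove their theorem under the weaker hypothesis $m<Z^1/2$ [3, Corollary 4]. Our argument gives this version in a quantitative form.

**COROLLARY 1.** *Let $0\le\tau\le1$, and let $\mathbf c\ne\mathbf d$ be expansions of the same vector, with $m=\|\mathbf c\|_0^0$ and $\|\mathbf d\|_\tau^\tau$ finite. Put $\delta=\|\mathbf d-\mathbf c\|_\infty$. Then $M>0$, and*

$$\|\mathbf d\|_\tau^\tau-\|\mathbf c\|_\tau^\tau\ \ge\ (Z-2m)\,\delta^\tau\tag{8}$$

*holds both for $Z=Z^1$ and for $Z=1+1/M$. In particular, the conclusion of Theorem 1.1 holds whenever $m<Z^1/2$.*

*Proof.* By homogeneity, assume $\delta=|d_l-c_l|=1$. The first inequalities in (5) and (6) do not use (2) or the assumption that $\mathbf d$ costs no more than $\mathbf c$. By the one in (5), the left side of (8) is at least $\|\mathbf d-\mathbf c\|_1-2m$. The norm $\|\mathbf d-\mathbf c\|_1$ is at least $Z^1$ by definition, and the first inequality in (6) reads $1\le M(\|\mathbf d-\mathbf c\|_1-1)$. $\square$

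Despite the crude bound used in (4), the estimate (8) is attained for every $\tau$.

**EXAMPLE 1 (REGULAR SIMPLEX).** Let $g_1,\dots,g_n$, $n\ge2$, be the unit vertices of a regular simplex centred at the origin of $\mathbb R^{n-1}$. This standard example has $\sum_kg_k=0$ and $1+1/M=Z^1=n$. For $0\le m\le n$, the two expansions

$$g_1+\dots+g_m=-g_{m+1}-\dots-g_n$$

have costs $m$ and $n-m$, and $\delta=1$. Hence (8) is an equality. Taking $n=2m$ shows that the inequality in (2) must be strict.

### 3.2. Cumulative coherence

Since the coherence enters only in (6), it is easily replaced by the *Babel function* [13]

$$\mu_1(p):=\sup_l\ \sup_{J\not\ni l,\ \operatorname{card}(J)\le p}\ \sum_{k\in J}|\langle g_k,g_l\rangle|.$$

**COROLLARY 2.** *The conclusion of Theorem 1.1 holds whenever $1\le m<\infty$ and $\mu_1(2m-1)<1$.*

*Proof.* Argue as in Section 2.2 up to (5). Put $p=2m-1$ and, for $k\ne l$, put $x_k=|d_k-c_k|$ and $a_k=|\langle g_k,g_l\rangle|$. Then $0\le x_k\le1$ and $\sum_{k\ne l}x_k\le p$, while the equality in (6) gives $\sum_{k\ne l}a_kx_k\ge1$.

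For a contradiction, it suffices to show that $\sum_{k\in F}a_kx_k\le\mu_1(p)$ for each finite set $F\not\ni l$. This is clear if $\operatorname{card}(F)\le p$. Otherwise, let $J\subset F$ index $p$ largest values of $a_k$ on $F$, and let $\theta=\min_{k\in J}a_k$. Then

$$\sum_{k\in F}a_kx_k=\theta\sum_{k\in F}x_k+\sum_{k\in F}(a_k-\theta)x_k\le\theta p+\sum_{k\in J}(a_k-\theta)=\sum_{k\in J}a_k\le\mu_1(p).\qquad\square$$

We have $\mu_1(2m-1)\le\mu_1(m)+\mu_1(m-1)\le(2m-1)M$. The hypothesis of Corollary 2 therefore follows from (2), and also from Tropp's condition $\mu_1(m)+\mu_1(m-1)<1$ for Basis Pursuit [13].

## 4. CONCLUSION

Theorem 1.1 rests on two observations. A sequence that costs no more than an $m$-term sequence differs from it by some $\mathbf h$ with $\|\mathbf h\|_1\le2m\|\mathbf h\|_\infty$, whatever the exponent. When $(2m-1)M<1$, no nontrivial linear relation among the $g_k$ is so concentrated. Null space criteria and the transfer theorem of [8] remain the appropriate tools for characterizing recovery exactly, but the guarantees based on the coherence and on the spread can be proved without them.

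## REFERENCES

1. S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.* **41**, pp. 3397–3415, 1993.
2. S. Chen, D. Donoho, and M. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.* **20**, pp. 33–61, 1998.
3. R. Gribonval and M. Nielsen, "Approximation with highly redundant dictionaries," *Proc. SPIE* **5207**, 2003. doi:10.1117/12.504776.
4. D. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA* **100**, pp. 2197–2202, 2003.
5. R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory* **49**, pp. 3320–3325, 2003.
6. D. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inform. Theory* **47**, pp. 2845–2862, 2001.
7. M. Elad and A. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inform. Theory* **48**, pp. 2558–2567, 2002.
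8. R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.* **22**, pp. 335–355, 2007.
9. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
10. L. Chen and Y. Gu, "On the null space constant for $\ell_p$ minimization," arXiv:1503.00426, 2015.
11. K. Lounici, "Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators," *Electron. J. Stat.* **2**, pp. 90–102, 2008.
12. G. Tang and A. Nehorai, "Verifiable and computable performance analysis of sparsity recovery," arXiv:1102.4868, 2011.
13. J. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory* **50**, pp. 2231–2242, 2004.
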